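# Multi-agent Localization of a Common Reference Frame on Directed Graphs: When Gradient Laws Must Be Extrinsic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the auxiliary Euclidean variables of extrinsic frame localization can be avoided. The agents evolve on a connected manifold $M$ under one time-invariant pairwise law that does not depend on the network. Near consensus, the law is assumed to be gradient descent for a smooth, symmetric, nondegenerate disagreement function. If $M$ is not compact, it is also assumed to have arbitrarily large compact invariant sets. We prove that some such law reaches consensus almost globally on every directed graph with a spanning tree if and only if $M$ is diffeomorphic to a Euclidean space. On a compact manifold of positive dimension, every such law fails on an open set of initial states for some strongly connected unweighted graph. Frame-independent laws of this class that reach consensus almost globally on all graphs with a spanning tree need six state variables per agent to localize an orientation in $\mathbb R^3$, and nine to localize a frame. The linear extrinsic law attains both bounds.

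## 1. Introduction

Take $n$ rigid bodies moving in $\mathbb R^3$, and let $T_i\in SE(3)$ be the unknown pose of body $i$. Each agent measures its own velocity and the relative poses $T_{ij}=T_i^{-1}T_j$ of its neighbors. The goal is to agree on one reference frame. Tran and Ahn [1] achieve this with an *extrinsic* law: the agents run linear consensus on auxiliary matrices and extract poses by Gram–Schmidt orthonormalization. The law uses no information about the network, and it succeeds from almost all initial states on every directed graph with a spanning tree. They present this as the advantage of extrinsic laws over *intrinsic* ones, whose state is the estimate itself. We ask whether the advantage is inherent, and how many variables it costs.

Auxiliary Euclidean variables appear earlier in [2, 3, 4]. On undirected graphs there are good alternatives. On the circle and on $SO(3)$, the disagreement function can be reshaped using information about the network [5, 6]. On spheres of dimension at least two and on many Stiefel manifolds, a single gradient law works almost globally on all connected undirected graphs [7, 8].

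The known negative results concern particular laws or spaces. Markdahl [9] shows that geodesic and chordal consensus are multistable on closed manifolds that are not simply connected. Sarlette and Sepulchre [5, Proposition 5.4] stabilize spread configurations on the circle by choosing a weighted directed graph. Closest to our work, Sidorenko and Thunberg [10] show that attracting rotations obstruct almost global consensus on spheres over strongly connected graphs. These results leave room for another disagreement function on another simply connected manifold. Classical obstructions, such as the nonexistence of continuous means [11], do not exclude it, because they say nothing once a null set may be discarded.

Our first contribution closes this question for smooth nondegenerate gradient laws with large compact invariant sets (Assumptions 1 and 2). Such a law can work on all graphs with a spanning tree only if its state space is diffeomorphic to $\mathbb R^m$ (Theorem 3.1). On a compact manifold it already fails on a strongly connected graph (Theorem 3.2). Our second contribution is the least state dimension for frame localization in this class, which is nine (Theorem 4.1). On undirected graphs seven variables suffice.

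The proof builds a network that stabilizes its own disagreement. Chains of fast agents perform geodesic interpolation on the states of some slow agents and feed the results back. Perturbations that interpolation cannot amplify are damped by a leader. Those that it can amplify can also be rotated by holonomy, and this produces negative feedback from purely attractive links.

Section 2 fixes the notation and states the problems. Section 3 constructs the networks, and Section 4 derives the dimension bounds. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries and Problem Formulation

Throughout, $M$ is a smooth connected manifold without boundary, of dimension $m\ge1$. A *cell* is an open subset of $M$ diffeomorphic to $\mathbb R^m$. The classical theorems (B1)–(B4) that we use are stated in Appendix B.

### 2.1 Geodesic interpolation and convex sets

Let $g$ be a Riemannian metric on $M$, with distance $d$ and local inverse exponential $\log$. Fix a compact set $D$, a relatively compact open set $\Omega\supset D$, and a small $r>0$. We require that $\Omega$ contain the $r$-neighborhood of $D$, and that balls of radius at most $4r$ centered in $\Omega$ be strongly convex normal balls. Finitely many further smallness conditions on $r$ will appear, depending only on $\Omega$ and the law.

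Two points of $\Omega$ are *close* if their distance is less than $r$. For $d(y,z)<2r$ put
$$[y,z]_t=\exp_y(t\log_y z).$$
The differential of this map sends $(\xi,\zeta)$ to the value at $t$ of the Jacobi field with end values $\xi,\zeta$. For $0<t<1$ both partial differentials are invertible. At $y=z$ they equal $(1-t)I$ and $tI$.

A *formula* is a finite expression built from variables by the operations $[\cdot,\cdot]_t$, $0<t<1$. It is defined where each operation is applied to a close pair. Let $\operatorname{hull}(A)$ be the set of values of formulas with arguments in $A$.

A set $S\subset D$ is *convex* if it is nonempty, compact, connected and equal to its hull. Its *interior* $N$ is the union of the submanifolds of largest dimension contained in $S$. By (B1), $N$ is a connected totally geodesic submanifold, open and dense in $S$.

**Lemma 2.1.** *Let $S$ be convex, with interior $N$ of dimension $s$.*

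*(a) If $y\in N$ and $z\in S$ are close and $0\le t<1$, then $[y,z]_t\in N$.*

*(b) For $z\in S$, the vectors $\log_z y$, with $y\in S$ close to $z$, span an $s$-dimensional space $T_zS$. In particular, $N$ has finite volume.*

*(c) Each point of $N$ has a neighborhood in $N$ that is smoothly parametrized by the weights of a formula with fixed arguments in $N$. If $A\subset N$ and $\operatorname{hull}(A)$ is dense in $N$, then $\operatorname{hull}(A)=N$.*

**Proof.** (a) The map $[\cdot,z]_t$ is a local diffeomorphism sending $S$ into $S$.

(b) Take $z_j\in N$ tending to $z$. By (a), $\log_{z_j}y\in T_{z_j}N$, so the span has dimension at most $s$. It contains a diffeomorphic image of a piece of $N$, so equality holds. Finitely many discs $\exp_z\{v\in T_zS:|v|<r\}$ cover $S$.

(c) Let $e_1,\dots,e_s$ be a basis of $T_zN$, and put $y_a^\pm=\exp_z(\pm\delta e_a)$ with $\delta$ small. Combine the points $[y_a^-,y_a^+]_{1/2+\theta_a}$ by successive midpoints. At $\theta=0$ the result is $z$, and its derivative in $\theta$ is an isomorphism onto $T_zN$. This gives the parametrization. Its image still contains $z$ when the $y_a^\pm$ are moved slightly within $N$, which gives the last claim. ∎

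### 2.2 Graph theory

Graphs are finite, directed and unweighted. We write $j\in\mathcal N_i$ if agent $i$ senses agent $j$. A graph *has a spanning tree* if some vertex can be reached from every vertex along sensing links. It is *strongly connected* if every vertex has this property.

### 2.3 Problem formulation

A *law* is a locally Lipschitz map $f$ on $M\times M$ with $f(x,y)\in T_xM$. On a graph $\mathcal G$ it defines the system
$$\dot x_i=\sum_{j\in\mathcal N_i}f(x_i,x_j).\tag{1}$$
A *consensus state* is a state with all $x_i$ equal. The law is *universal* if, on every graph with a spanning tree, almost every solution converges to a consensus state. It *fails* on $\mathcal G$ if the solutions from some nonempty open set remain in a compact set that contains no consensus state.

**Assumption 1.** Near the diagonal, $f(x,y)=-\operatorname{grad}_x\phi(x,y)$ with respect to some Riemannian metric $\beta$. The function $\phi$ is smooth, symmetric, nonnegative and zero on the diagonal. Its Hessian in $x$ at $y=x$ is positive definite.

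**Assumption 2.** Every compact subset of $M$ lies in a compact set $D$ that is forward invariant under $\dot w=f(w,y)+f(w,z)$ for all fixed $y,z\in D$.

Assumption 1 places no restriction on the interaction of distant states. Assumption 2 is a weak form of the convex hull property of linear consensus [12]. It is automatic when $M$ is compact.

From now on, $g$ is the metric given by the Hessian in Assumption 1. The cubic term of $\phi-\frac12d^2$ changes sign when $x$ and $y$ are exchanged, so it vanishes. Hence, in normal coordinates of $g$,
$$\beta(x)f(x,y)=y-x+O\big((|x|+|y|)^3\big),\tag{2}$$
with a smooth remainder. By Lemma A.2, the sets $D$ of Assumption 2 satisfy $\operatorname{hull}(D)=D$.

Now let $G$ be $SO(3)$ or $SE(3)$. A *localization law for $G$* consists of:

- a law satisfying Assumptions 1 and 2;
- a smooth action of $G$ on $M$ that preserves $f$ and $\beta$, and hence $g$;
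- a continuous equivariant map $\pi:M'\to G$ on an invariant open dense set $M'\subset M$.

Agent $i$ has pose $T_i\in G$ and body velocity $u_i=T_i^{-1}\dot T_i$. It stores $P_i\in M$ and runs
$$\dot P_i=-u_i\cdot P_i+\sum_{j\in\mathcal N_i}f(P_i,T_{ij}\cdot P_j),\qquad \hat T_i=\pi(P_i)^{-1}.\tag{3}$$
As in [1], the variables $x_i=T_i\cdot P_i$ satisfy (1). If they all converge to $x_c\in M'$, then $\hat T_iT_i^{-1}\to\pi(x_c)^{-1}$ for every $i$, so a common frame has been localized. Intrinsic laws are the case $M=G$.

**Problem 2.1.** Which manifolds carry a universal law satisfying Assumptions 1 and 2?

**Problem 2.2.** What is the least dimension of $M$ for a universal localization law?

## 3. Networks That Do Not Reach Consensus

Assumptions 1 and 2 are in force throughout this section.

### 3.1 Proposed network

Let $\Phi=(\Phi_1,\dots,\Phi_k)$ be formulas, each with at least one operation. Their variables are $x_1,\dots,x_k$ and possibly a *leader* $x_0$, which is held at a point $o\in D$. Consider the system
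$$\dot x_i=f(x_i,\Phi_i(x)),\qquad i=1,\dots,k.\tag{4}$$
A *trap* is a compact set $\mathcal K=\{V\le c\}$, where $V$ is smooth on an open subset of $M^k$ and $\min V<c$, with the following properties:

- $\mathcal K$ contains no consensus state;
- on $\mathcal K$, each $\Phi_i(x)$ is defined and close to $x_i$;
- $\dot V<0$ along (4) on $\{V=c\}$.

**Lemma 3.1.** *If (4) has a trap, the law fails on some graph $\mathcal G$. If $x_0$ occurs in every $\Phi_i$, then $\mathcal G$ has a spanning tree. If there is no leader and the relation "$x_j$ occurs in $\Phi_i$" is strongly connected, then $\mathcal G$ is strongly connected.*

**Proof.** We first use weights. Replace each operation $[y,z]_t$ by a chain of new agents $w_1,\dots,w_{L-1}$, where $L\ge3$. Agent $w_l$ senses $w_{l-1}$ and $w_{l+1}$. Here $w_0$ and $w_L$ are the agents that represent $y$ and $z$, and they do not sense this chain. The result of the operation is represented by $w_{\lfloor tL\rfloor}$.

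Freeze $x$ near $\mathcal K$ and apply Lemma A.1 to one chain after another. For large $L$, the chain agents have an equilibrium $w^*(x)$ that is smooth in $x$. Its Jacobian is block triangular and Hurwitz. The equilibrium state of the agent $w^{(i)}$ representing $\Phi_i$ tends to $\Phi_i(x)$ as $L\to\infty$, uniformly on $\mathcal K$. Fix $L$ so large that the conditions on the trap hold with these states in place of $\Phi_i(x)$.

Close the loop by $\dot x_i=\varepsilon f(x_i,w^{(i)})$. Put $\zeta=\log_{w^*(x)}w$ and $V'=\langle P(x)\zeta,\zeta\rangle$, where $P(x)$ solves the Lyapunov equation of the Jacobian with right-hand side $-I$. For small $\zeta$,
$$\dot V'\le-\tfrac12|\zeta|^2+O(\varepsilon).$$
Choose a small $c'>0$ such that $\dot V<0$ on $\{V=c,\ V'\le c'\}$. This condition does not depend on $\varepsilon>0$. Then choose $\varepsilon=1/q$, with $q$ an integer, such that $\dot V'<0$ on $\{V\le c,\ V'=c'\}$. The compact set $\mathcal K'=\{V\le c,\ V'\le c'\}$ is forward invariant. Since the inequalities are strict, it remains so under small time-dependent disturbances.

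To remove the weights, replace every agent by $q$ copies. Each copy of a chain agent senses all copies of its two neighbors. Each copy of $x_i$, $i\ge1$, senses only the first copy of $w^{(i)}$. The copies of the leader, if there is one, sense a single new root.

At $y=z$, the $\beta$-covariant derivative of $f(\cdot,z)$ is $-\beta^{-1}g$. It is therefore negative definite with respect to $\beta$ whenever $d(y,z)<2r$. Copies of one agent have the same neighbors. So their mutual $\beta$-distances, if small, do not increase while the first copies are in $\mathcal K'$. The same holds for the distance from a copy of the leader to the root.

Start the first copies in the interior of $\mathcal K'$, the other copies within $\delta$ of them, and the root and the copies of the leader within $\delta$ of $o$. After rescaling time by $q$, the first copies obey the weighted equations up to an error $O(\delta)$. For small $\delta$ they never leave $\mathcal K'$. The connectivity claims follow by tracing links from each $x_i$ through the chains of $\Phi_i$. ∎

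### 3.2 Choice of a convex set

We locate the trap by shrinking convex sets, in the spirit of the soul construction of Cheeger and Gromoll [13].

Let $S$ be convex with interior $N$. A *loop* at $z\in N$ is a formula $\Theta$ with one free variable, all other arguments being constants in $S$, such that $\Theta(z)=z$. Its differential preserves $T_zN$. Call $S$ *nonexpanding* if every loop induces a map of spectral radius at most one on $T_zM/T_zN$. Convex sets of dimension $m$ are nonexpanding. So is a convex subset of a nonexpanding set of the same dimension.

**Lemma 3.2.** *The intersection $S$ of a decreasing sequence of nonexpanding convex sets $S_j$ is convex and nonexpanding.*

**Proof.** Convexity is clear. We may assume that the interiors $N_j$ all have the same dimension. Let $\Theta$ be a loop of $S$ at $z\in N$, with differential $A$. Use normal coordinates at $z$ and put
$$E=T_zN,\qquad E_1=T_zS_1=T_zS_j,\qquad E_2=E_1\cap E^\perp .$$
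Near $0$, the set $S$ coincides with $E$, each $S_j$ lies in $E_1$, and $N_j$ is open in $E_1$. Differentiating $\Theta$ along segments in $S_1$ gives $AE_1\subset E_1$. Let $\bar A$ be the map induced by $A$ on $E^\perp\cong T_zM/E$. It preserves $E_2$.

Fix $0<\epsilon<1$. For $u$ near $0$, the implicit function theorem gives a small $y(u)\in E$ with
$$\rho(u):=[u,y(u)]_\epsilon\in E^\perp .$$
The map $\rho$ sends $S_j$ into $S_j$ and $N_j$ into $N_j$. The map $\Psi=\rho\circ\Theta$ on $E^\perp$ has differential $(1-\epsilon)\bar A$ at $0$.

Let $Q_j$ be the intersection of $S_j$ with a small fixed closed ball in $E_2$. These sets decrease to $\{0\}$, so $\Psi(Q_j)\subset Q_j$ for large $j$. Applying $\rho$ to a point of $N_j$ near $0$ shows that $Q_j$ has interior points in $E_2$.

Suppose that $(1-\epsilon)\bar A|_{E_2}$ has an eigenvalue of modulus greater than one. Choose two distinct points of $Q_j$ whose difference lies in its unstable subspace. On $Q_j$, the Lipschitz constant of $\Psi-(1-\epsilon)\bar A$ tends to zero as $j\to\infty$. So for large $j$, the differences of the iterates stay in an unstable cone and grow exponentially. This contradicts the boundedness of $Q_j$. As $\epsilon$ is arbitrary, $\bar A|_{E_2}$ has spectral radius at most one.

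It remains to exclude an eigenvalue $\lambda$ with $|\lambda|>1$ on $T_zM/E_1$. Given one, choose $\epsilon$ with $(1-\epsilon)|\lambda|>1$. Choose a norm on $E_2$ in which $(1-\epsilon)\bar A$ is a contraction, and define $Q_1$ by a small ball of this norm. Take $b\in N_1$ close to $z$. For small $\delta>0$, the map
$$w\mapsto\rho\big([\Theta(w),b]_\delta\big)$$
is a contraction of $Q_1$ into itself. Its fixed point $z_\delta$ tends to $0$ with $\delta$, and lies in $N_1$ by Lemma 2.1(a). Freezing the argument $y(u)$ at its value there gives a loop of $S_1$ at $z_\delta$. The differential of this loop tends to $(1-\epsilon)A$, and $T_{z_\delta}N_1=E_1$. This contradicts the assumption on $S_1$. ∎

**Lemma 3.3.** *Suppose that either*

*(i) $M$ is not diffeomorphic to $\mathbb R^m$, or*

*(ii) a compact connected Lie group acts on $(M,g)$ by isometries without a fixed point.*

*Then, for a suitable $D$, there is a nonexpanding convex set whose interior $N$ has positive dimension and equals $\operatorname{hull}(X)$ for a finite set $X\subset N$.*

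**Proof.** In case (i), call a nonempty compact set *large* if it lies in no cell. In case (ii), call it large if it is invariant. In both cases a point is not large, and a decreasing intersection of large sets is large.

There is a large connected set with interior points in $M$; in case (i) this follows from (B2). Take $D$ from Assumption 2 containing it. The closure of its hull is large, convex and nonexpanding. The intersection of a chain of compact sets is that of a countable subchain. So Lemma 3.2 and Zorn's lemma give a minimal large nonexpanding convex set $S$. Its interior $N$ has positive dimension.

We claim that $N$ contains a large connected set $A$ with interior points in $N$. In case (ii), take the orbit of a small closed ball. In case (i), cover $S$ by finitely many balls $B(b_a,r/2)$ with $b_a\in N$. Choose smooth functions $\chi_a\ge0$, compactly supported in $B(b_a,r)$ and positive on $B(b_a,3r/4)$. For small $\tau>0$, the maps
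$$z\mapsto[z,b_a]_{\tau\chi_a(z)}$$
extend by the identity to diffeomorphisms of $M$. By Lemma 2.1(a), their composition sends $S$ into $N$. The image is large and connected, and we add a small closed ball to it.

The closure of $\operatorname{hull}(A)$ is a large convex subset of $S$ of the same dimension. By minimality it equals $S$. Lemma 2.1(c) now gives $\operatorname{hull}(A)=N$. The same lemma and compactness give a finite $X\subset N$ with $A\subset\operatorname{hull}(X)$. ∎

### 3.3 Analysis

Let $N=\operatorname{hull}(X)$ be as in the conclusion of Lemma 3.3. List the points of $X$ as $x^*=(x_1^*,\dots,x_k^*)$, where necessarily $k\ge2$, and put $o=x_1^*$.

For each $z\in N$, choose a broken geodesic in $N$ from $o$ to $z$, constant if $z=o$. Identify $T_zM$ with $T_oM$ by parallel transport along it. Let $H\subset O(T_oM)$ be the closure of the group of parallel transports along closed broken geodesics in $N$. Let $\mathcal B$ be the algebra generated by $H$ and the Jacobi operators $R(\cdot,v)v$, $v\in TN$. It is closed under transposition, and it preserves $T_oN$ and the normal space.

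Let $\Gamma(y,z)$ be the set of differentials at $y$ of formulas with at most one free variable and constants in $N$ that send $y$ to $z$. These sets are closed under composition.

**Lemma 3.4.** *(a) Parallel transport from $y$ to $z$ along a broken geodesic in $N$ is a limit of positive multiples of elements of $\Gamma(y,z)$.*

*(b) Each $\Gamma(y,z)$ is convex, contains $0$ and spans $\mathcal B$.*

*(c) There is an orthogonal splitting $T_oM=U\oplus W$ into $\mathcal B$-modules as follows. The space $W$ contains the normal space, and $\Gamma(o,o)$ is bounded on it. The space $U$ has no nonzero $H$-fixed vector, and is a sum of irreducible modules on each of which $\Gamma(o,o)$ is unbounded.*

**Proof.** Let $v\in T_yN$ be a unit vector. For small $h$, the map $[\cdot,\exp_y(2hv)]_{1/2}$ sends $y$ to $\exp_y(hv)$. By the Jacobi equation, its differential in a parallel frame is
$$\tfrac12\Big(I+\tfrac12h^2R(\cdot,v)v+O(h^3)\Big).\tag{5}$$
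Composing $O(1/h)$ such steps proves (a).

Interpolating two formulas with the same value gives convexity, and constant formulas give $0$. The fundamental solutions of the Jacobi equation lie in $\mathcal B$, as do inverses of elements of $\mathcal B$. Hence $\Gamma(y,z)\subset\mathcal B$. The span of $\Gamma(o,o)$ is an algebra. It contains $H$ by (a), and then the Jacobi operators by (5). So it equals $\mathcal B$, and (a) transfers this to all $y,z$.

Since $S$ is nonexpanding, the traces of the elements of $\Gamma(o,o)$ on the normal space are bounded. Thus $\operatorname{tr}(AA')$ is bounded there for $A,A'\in\Gamma(o,o)$. The trace form is nondegenerate on an algebra closed under transposition. So $\Gamma(o,o)$ is bounded on the normal space.

Split $T_oN$ orthogonally into irreducible modules. Let $U$ be the sum of those on which $\Gamma(o,o)$ is unbounded, and put $W=U^\perp$. An $H$-fixed vector $e\in T_oN$ extends to a parallel field on $N$, so $R(e,v)v=0$. It therefore spans a module on which $\Gamma(o,o)$ acts by scalars in $[0,1]$. Hence no summand of $U$ has a nonzero fixed vector, and neither has $U$. ∎

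Below, differentials of formulas are taken with respect to $x_1,\dots,x_k$, with the leader held at $o$. At configurations in $N^k$ their entries lie in $\mathcal B$, so they split into a $U$-block and a $W$-block. The leader damps the second block.

**Lemma 3.5.** *Suppose that $x_0$ occurs in every $\Phi_i$, and that $\Phi(x)=x$ with $x\in N^k$. Then the $W$-block of $d\Phi(x)$ has spectral radius less than one.*

**Proof.** Restrict all operators to $W$. Each $\Gamma(o,z)$ is bounded, since an invertible element of $\Gamma(z,o)$ maps it into $\Gamma(o,o)$. Let $F(z)$ be the closure of $\Gamma(o,z)-\Gamma(o,z)$. It is a compact convex neighborhood of $0$ in the algebra $\mathcal B|_W$.

Let $A_1,A_2$ be the partial differentials of $[y,z]_t$. Then $A_1\Gamma(o,y)+A_2\Gamma(o,z)\subset\Gamma(o,[y,z]_t)$, and hence
$$A_1a+A_2b\in F([y,z]_t)\qquad\text{for }a\in F(y),\ b\in F(z).\tag{6}$$
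Since $A_1$ and $A_2$ are invertible, this sum is an interior point whenever $a$ or $b$ is one.

The leader contributes the interior point $0$ to every $\Phi_i$. So left multiplication by $d\Phi(x)$ maps $\prod_iF(x_i)$ into its interior, and the powers of $d\Phi(x)$ tend to zero. ∎

On the first block, the feedback can be assigned.

**Lemma 3.6.** *With or without a leader, there is a subspace $Z\subset U^k$ with the following properties.*

*(a) For $\xi\in Z$ and any formula $\Theta$ defined at $x^*$, the vector $d\Theta(x^*)\xi$ depends only on $\xi$ and the point $\Theta(x^*)$.*

*(b) There is a $\Phi$ with $\Phi(x^*)=x^*$, with every variable occurring in every $\Phi_i$, such that the $U$-block of $d\Phi(x^*)$ is the orthogonal projection $\Pi_Z$ onto $Z$.*

**Proof.** Restrict all operators to $U$. For $z\in N$, let $K(z)\subset(\mathcal B|_U)^k$ be the set of block rows $d\Theta(x^*)$ of formulas with $\Theta(x^*)=z$. It is convex, and nonempty because $N=\operatorname{hull}(X)$. For the same reason, constants in $N$ can be replaced by formulas. So for every $A\in\Gamma(y,z)$ there is a row $J_A$ with
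$$A\,K(y)+J_A\subset K(z).\tag{7}$$

Let $\Delta(z)$ be the span of $K(z)-K(z)$. Let $\mathcal R(z)\subset\Delta(z)$ be the recession cone of the closure of $K(z)$. By (7), $A$ maps $\Delta(y)$ into $\Delta(z)$ and $\mathcal R(y)$ into $\mathcal R(z)$. These are closed cones, so Lemma 3.4(a) gives the same inclusions for parallel transports. Thus $\Delta$ and $\mathcal R$ do not depend on $z$, and both are $H$-invariant.

We claim that $\mathcal R$ is a linear space. Let $\ell$ be a linear functional that is nonnegative on $\mathcal R$, and let $a\in\mathcal R$. The continuous function $h\mapsto\ell(ha)$ on $H$ is nonnegative. Its Haar mean is zero, because $U$ has no nonzero fixed vector. Hence $\ell(a)=0$, and the claim follows by separation. In particular, $\mathcal R$ and $\Delta$ are $\mathcal B$-modules.

Modulo $\mathcal R$, the set $K(o)$ is bounded. So $K(o)-K(o)$ projects to a bounded neighborhood of $0$ in $\Delta/\mathcal R$. By (7), $\Gamma(o,o)$ maps this neighborhood into itself, and therefore acts boundedly on $\Delta/\mathcal R$. But $\Delta/\mathcal R$ is a subquotient of a direct sum of copies of $U$. Lemma 3.4(c) forces $\Delta=\mathcal R$. The convex set $K(z)$ is thus dense in its affine hull, and so it is an entire translate of $\Delta$.

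Let $Z$ be the common kernel of the rows in $\Delta$. Then (a) holds.

The $k\times k$ block matrices with rows in $\Delta$ form a left ideal in the algebra of matrices over $\mathcal B|_U$. For a basis $\delta_a$ of $\Delta$, this ideal contains $\sum_a\delta_a^\top\delta_a$, which is positive semidefinite with kernel $Z$. It therefore contains $I-\Pi_Z$, a polynomial in that matrix without constant term. The formula $x_i$ shows that row $i$ of $I$ lies in $K(x_i^*)$. Hence so does row $i$ of $\Pi_Z$, which we call $\Pi_i$.

Choose a formula $\Theta_i$ with value $x_i^*$ in which every variable occurs. To obtain it, move each variable to $x_i^*$ by the steps used for (5), replace the constants by formulas, and take midpoints. Since $K(x_i^*)$ is affine, some formula $\Theta_i'$ with value $x_i^*$ has differential $2\Pi_i-d\Theta_i(x^*)$. Then $\Phi_i=[\Theta_i,\Theta_i']_{1/2}$ satisfies (b). ∎

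The remaining directions come from symmetries. The next lemma is a variant, for the possibly incomplete manifold $N$, of Yano's theorem that affine vector fields on compact manifolds are Killing fields [14, Chapter VI].

**Lemma 3.7.** *Every $\xi\in Z$ is the restriction to $X$ of a complete Killing field of $N$. If a leader is used, this field vanishes at $o$.*

**Proof.** Define $\eta(\Theta(x^*))=d\Theta(x^*)\xi$. By Lemma 3.6(a) this is a vector field on $N$ extending $\xi$, and it is smooth by Lemma 2.1(c). If a leader is used, the formula $x_0$ gives $\eta(o)=0$. By construction, $\eta$ is a Jacobi field along every short geodesic of $N$. So it is affine, and $\mathcal L_\eta g$ is parallel by (B3).

We show that every affine field on $N$ is complete. Its local flow $\psi_t$ multiplies lengths by at most $e^{b|t|}$ for some constant $b$. Choose $t_0>0$ such that $e^{bt_0}<2$ and the flow of $X$ exists for $|t|\le t_0$. Suppose that the flows of two close points $y,z$ exist on this interval. As long as the flow of the segment between them exists,
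$$\psi_t[y,z]_s=[\psi_ty,\psi_tz]_s,\qquad 0\le s\le 1.$$
At a limiting time, the right side is a geodesic in $S$ of length less than $2r$ with ends in $N$. It lies in $N$ by Lemma 2.1(a), so the flow continues. Hence the flow exists for $|t|\le t_0$ on all of $\operatorname{hull}(X)=N$, and therefore for all time.

Let $\mu$ be an eigenvalue of $\mathcal L_\eta g$, of multiplicity $s_\mu$. Its eigenbundle is parallel, so it is tangent to a factor of a local Riemannian product. The projection of $\eta$ to this bundle is therefore again affine, and hence complete. Its divergence is the constant $\mu s_\mu/2$. Since $N$ has finite volume, $\mu=0$. ∎

### 3.4 Characterization of the state spaces

**Theorem 3.1.** *Let $f$ satisfy Assumptions 1 and 2. In each of the cases (i) and (ii) of Lemma 3.3, $f$ fails on some graph with a spanning tree. Consequently, $M$ carries a universal law satisfying these assumptions if and only if $M$ is diffeomorphic to $\mathbb R^m$.*

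**Proof.** Take $N$ from Lemma 3.3, and take $\Phi$ from Lemma 3.6 with a leader. By (B3), the isometries of $N$ that fix $o$ form a compact Lie group. They commute with formulas. So the orbit $\mathcal O$ of $x^*$ is a compact manifold of fixed points of $\Phi$, and it contains no consensus state.

For $x\in\mathcal O$, write $J_x=d\Phi(x)$, and let $\Pi_x$ be the $g$-orthogonal projection onto $T_x\mathcal O$. By Lemmas 3.5 and 3.6, the powers of $J_{x^*}$ tend to the orthogonal projection onto $Z$. Since $J_{x^*}$ fixes $T_{x^*}\mathcal O$, we get $T_{x^*}\mathcal O\subset Z$. Lemma 3.7 gives the reverse inclusion.

At any other $x\in\mathcal O$, the part of $J_x$ tangent to $N^k$ is conjugate to that of $J_{x^*}$ by an isometry. The powers of the normal part tend to zero by Lemma 3.5. Thus $J_x^p\to\Pi_x$ for every $x\in\mathcal O$. It follows that $J_x\Pi_x=\Pi_xJ_x=\Pi_x$ and $J_x^p-\Pi_x=(J_x-\Pi_x)^p$. By compactness the convergence is uniform.

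Replace $\Phi$ by an iterate, so that $\|J_x-\Pi_x\|\le\frac12$ on $\mathcal O$. Then
$$g\big(\xi,(J_x-I)\xi\big)\le-\tfrac12|\xi-\Pi_x\xi|^2 .$$
By (2), the linearization of (4) at $x\in\mathcal O$ is $\beta^{-1}g\,(J_x-I)$. Let $V$ be the squared $\beta$-distance to $\mathcal O$. At the point displaced from $x$ by a small $\beta$-normal vector $\xi\ne0$,
$$\dot V=2g\big(\xi,(J_x-I)\xi\big)+O(|\xi|^3)<0,$$
because $|\xi-\Pi_x\xi|$ is uniformly comparable to $|\xi|$ for such vectors. A small sublevel set of $V$ is therefore a trap, and Lemma 3.1 applies.

Conversely, on $\mathbb R^m$ the law $f(x,y)=y-x$ satisfies both assumptions and is universal [12]. ∎

On a compact manifold the leader is unnecessary.

**Theorem 3.2.** *If $M$ is compact, every law satisfying Assumption 1 fails on some strongly connected graph.*

**Proof.** Take $D=M$. Suppose first that $M$ is simply connected. The set $S=N=M$ is nonexpanding, and it is the hull of a finite set by Lemma 2.1(c). So Section 3.3 applies.

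We claim that $W=0$. Otherwise, by (B4), $W$ is tangent to a compact simply connected factor of $M$, and that factor has conjugate points. Along a geodesic joining two of them, let $Y(t)\in\mathcal B|_W$, $0\le t\le\ell$, be the matrix Jacobi field with $Y(0)=0$ and initial derivative $I$. The orthogonal projection $Q\neq0$ onto $\ker Y(\ell)$ belongs to $\mathcal B|_W$, and $YQ$ vanishes at both ends.

Take a fine subdivision of the geodesic. Scale $YQ$ so that its values at the subdivision points lie in the sets $F$ of Lemma 3.5, with at least one on the boundary. The two end values are interior points. By (6) and induction from $t=0$, so are all the others. This contradiction proves the claim.

Now repeat the proof of Theorem 3.1 without a leader, using the full isometry group of $M$, which is compact. Every variable occurs in every $\Phi_i$, so the resulting graph is strongly connected.

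If $M$ is not simply connected, we use a noncontractible loop, as in [9]. Consider $V=\frac12\sum_i d(x_i,x_{i+1})^2$ on the noncontractible closed geodesic $k$-gons with sides shorter than $r/2$. For large $k$ we have $\inf V<r^2/8$. Choose a regular value $c$ between these two numbers. Then $\{V\le c\}$ is compact and contains no consensus state. For $\Phi_i=[[x_i,x_{i-1}]_\tau,x_{i+1}]_\tau$, system (4) reads
$$\dot x=-\tau\operatorname{grad}_\beta V+O(\tau^2).$$
So $\{V\le c\}$ is a trap for small $\tau$, and Lemma 3.1 applies. ∎

**Remark 1.** Neither assumption can simply be deleted from Theorem 3.1. On $\mathbb R^2\setminus\{0\}$, the linear law satisfies Assumption 1 and is universal, since almost every solution avoids the origin. On the sphere $\mathbb R^m\cup\{\infty\}$, the smooth law $e^{-|x|^2-|y|^2}(y-x)$ is universal by [12], but it degenerates at $\infty$.

## 4. Minimal Dimension of Frame Localization

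**Theorem 4.1.** *A universal localization law, as defined in Section 2.3, has $\dim M\ge6$ for $G=SO(3)$ and $\dim M\ge9$ for $G=SE(3)$. Both bounds are attained by laws that localize a common frame from almost all initial states on every graph with a spanning tree.*

**Proof.** A real representation of $SO(3)$ of dimension at most five has at most one nontrivial irreducible summand. That summand consists of vectors or of traceless symmetric matrices. Every vector, and every symmetric matrix, is fixed by a nontrivial rotation. So a representation containing a point with trivial stabilizer has dimension at least six.

By case (ii) of Theorem 3.1, $SO(3)$ fixes a point $o\in M$. Points of $M'$ have trivial stabilizer in $G$, because $\pi$ is equivariant.

Let $G=SO(3)$. The map $\exp_o$ is equivariant and $M'$ is dense, so $T_oM$ contains a vector with trivial stabilizer. Hence $\dim M\ge6$.

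Let $G=SE(3)$. The translations that fix $o$ form a rotation-invariant subgroup of $\mathbb R^3$, which is $\{0\}$ or $\mathbb R^3$. In the second case, $SE(3)$ acts orthogonally on $T_oM$. The weights of the translations then form a finite rotation-invariant set, so they vanish. Translations would thus act trivially near $o$, contradicting the density of $M'$.

So the orbit of $o$ has dimension three. Let $E\subset T_oM$ be its normal space, which is $SO(3)$-invariant. The map $(p,v)\mapsto p\cdot\exp_ov$ on $\mathbb R^3\times E$ is a local diffeomorphism at $0$, and hence its image meets $M'$. Some $v\in E$ therefore has trivial stabilizer in $SO(3)$. This gives $\dim M\ge3+6$.

For attainment we use the law of Tran and Ahn with its third column removed (compare [1, Remark 2]). Take $M=\mathbb R^{3\times2}\times\mathbb R^3$ with the linear law and the action
$$(R,p)\cdot(Q,q)=(RQ,\ Rq+p).$$
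Where $Q$ has rank two, let $\pi(Q,q)$ have translation part $q$. Its rotation part consists of the orthonormalized columns of $Q$ and their cross product. The consensus value is a fixed convex combination of the initial states, so it lies in $M'$ for almost all of them. Omitting $q$ gives the law for $SO(3)$. ∎

## 5. Examples

Assumption 1 holds for $\phi=\psi(d^2)$ with $\psi$ smooth, $\psi(0)=0$ and $\psi'(0)>0$. It also holds for $\phi=\frac12\|x-y\|^2$ on any submanifold of a Euclidean space. Theorem 3.2 therefore covers the Lohe model of identical oscillators on every sphere, chordal consensus on connected Stiefel and Grassmann manifolds, and all smooth nondegenerate reshapings of these laws.

For frame localization, take $M=S^2\times S^2\times \mathbb R^3$, with the Lohe law on each sphere and the linear law on $\mathbb R^3$. By [7], this law reaches consensus almost globally on every connected undirected graph. For independent uniform initial directions, the two limiting directions are independent and uniform, so they almost surely determine a frame. Seven variables thus suffice on undirected graphs. By Theorem 4.1, no localization law with seven or eight variables is universal on directed graphs.

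## 6. Conclusion

Among smooth nondegenerate gradient laws with large compact invariant sets, almost global consensus on all graphs with a spanning tree is possible exactly on Euclidean spaces. Within this class the extrinsic approach is necessary, and its nine-variable form is optimal for frame localization.

The results do not cover laws that are tuned to the network, vary in time, or are nonsmooth or non-gradient near consensus. Nor do they cover schemes whose auxiliary states need not agree. The construction gives no bound on the size of the graph. It would be interesting to find such a bound, and to decide whether local exponential stability can replace the gradient structure.

## Appendix A. Geodesics Computed by the Law

Let $\Lambda$ be the $(L-1)\times(L-1)$ matrix with $2$ on the diagonal and $-1$ next to it. Its inverse is nonnegative, with row sums at most $L^2/8$. In particular $\Lambda\succeq 8L^{-2}I$. The constants $C$ below do not depend on $r$ or $L$.

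**Lemma A.1.** *Let $w_0=y$ and $w_L=z$ be close. The system*
$$\dot w_l=f(w_l,w_{l-1})+f(w_l,w_{l+1}),\qquad 0<l<L,$$
*has an equilibrium with $d(w_l,[y,z]_{l/L})\le r/L$. It is smooth in $(y,z)$, and its Jacobian is Hurwitz.*

**Proof.** Put $h=r/L$ and $c_l=[y,z]_{l/L}$. Write $w_l=\exp_{c_l}v_l$ in a parallel orthonormal frame. In normal coordinates at $c_l$, the points $c_{l\pm1}$ are $\pm u$ with $|u|\le h$. The points $w_{l\pm1}$ are $\pm u+v_{l\pm1}$ up to smooth terms of third order. By (2),
$$\beta(w_l)\dot v_l=-(\Lambda v)_l+\sigma_l(v).$$
On $\{\max_l|v_l|\le h\}$ we have $|\sigma_l|\le Ch^3$. Also $\|d\sigma\|\le Ch^2$ in both the maximum and Euclidean norms, since $d\sigma$ is block tridiagonal.

If $Cr^2\le4$, then $\Lambda^{-1}\sigma$ is a contraction of this set into its interior. Its fixed point is the required equilibrium, and is smooth by the implicit function theorem. The symmetric part of $-\Lambda+d\sigma$ is at most $-4L^{-2}I$. Multiplication by the positive definite matrix $\operatorname{diag}(\beta(w_l)^{-1})$ therefore gives a Hurwitz matrix. ∎

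**Lemma A.2.** *A set $D$ as in Assumption 2 contains the segment between any two of its close points.*

**Proof.** Let $y,z\in D$ be near each other, and use normal coordinates at their midpoint. By (2), the equation in Assumption 2 reads
$$\beta(w)\dot w=-2w+O\big((d(y,z)+|w|)^3\big).$$
Its solution from $y$ stays in $D$, so the midpoint is within $C\,d(y,z)^3$ of $D$.

Now take a segment of length $\ell<r$ with ends in $D$, and suppose that its largest distance from $D$ is $\mu>0$. Since $\mu\le\ell/2$, we can divide it into $L$ equal parts of length between $\mu/2$ and $\mu$. Let $u_l$ be the distance from $D$ of the $l$th division point. Apply the first paragraph to points of $D$ nearest to its two neighbors. In normal coordinates at the division point, this gives
$$2u_l-u_{l-1}-u_{l+1}\le C\mu^3 .$$
Hence $u_l\le C\mu^3L^2/8\le Cr^2\mu/2\le\mu/4$ for small $r$. Every point of the segment is then within $3\mu/4$ of $D$, a contradiction. ∎

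## Appendix B. Results from Differential Geometry

**(B1)** [13, Theorem 1.6 and its proof] Let $S$ be a closed, connected, locally convex subset of a Riemannian manifold. The union of the smooth submanifolds of largest dimension contained in $S$ is a connected, embedded, totally geodesic submanifold, open and dense in $S$.

**(B2)** (Brown–Stallings; see [15].) If every compact subset of $M$ lies in a cell, then $M$ is diffeomorphic to $\mathbb R^m$.

**(B3)** [14, Chapters VI and VIII] A smooth vector field $\eta$ is a Jacobi field along every geodesic if and only if it is affine, that is, its local flow preserves the Levi-Civita connection. In that case $\mathcal L_\eta g$ is parallel. The isometries of a connected Riemannian manifold form a Lie group, whose Lie algebra consists of the complete Killing fields. Point stabilizers are compact, and the whole group is compact if the manifold is.

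**(B4)** [14, Chapters IV and VIII] A complete simply connected Riemannian manifold splits as a Riemannian product along any parallel subbundle and its orthogonal complement. If it has no conjugate points, it is diffeomorphic to a Euclidean space.
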